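# Nearly-Isotonic Regression Tuned by $C_p$: A Dimension-Free Oracle Inequality and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minami (2020) showed that nearly-isotonic regression estimates piecewise monotone vectors at a nearly minimax rate, provided that the pieces are evenly spaced, each satisfies a growth condition, and the tuning parameter is chosen using the true signal. We remove the growth condition, the extra logarithm and the use of the true signal. For every signal, minimizing Mallows' $C_p$ over the whole solution path gives risk at most $R+C\sigma\sqrt R$, where $R$ is the expected loss of the best point on the path and $C$ is universal. No tuning rule improves the order of this remainder. The same upper bound holds for the fused lasso. We then determine the worst-case risk of the tuned estimator, up to constants, for every partition. Finally, we show that a sieve-free partition selector is minimax rate optimal, which answers a question of Minami.

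**Keywords:** piecewise monotone function, nearly-isotonic regression, Stein's unbiased risk estimate, oracle inequality

## 1 Introduction

Many signals increase for long stretches and occasionally drop. We consider estimating such a signal $\theta^*\in\mathbb R^n$ from
$$y=\theta^*+\sigma z,\qquad z\sim N(0,I_n).$$
Tibshirani, Hoefling and Tibshirani (2011) proposed the *nearly-isotonic regression*
$$\hat\theta_\lambda=\operatorname*{argmin}_{\theta\in\mathbb R^n}\Big\{\tfrac12\|y-\theta\|^2+\lambda\mathcal V_-(\theta)\Big\},\qquad \mathcal V_-(\theta)=\sum_{i<n}(\theta_i-\theta_{i+1})_+ .$$
The number $k_\lambda$ of constant pieces of $\hat\theta_\lambda$ is unbiased for its degrees of freedom. This leads to the $C_p$ rule, or SURE rule,
$$\hat\lambda(s)=\text{the smallest minimizer of }\ \|y-\hat\theta_\lambda\|^2+2s^2k_\lambda\ \text{ over }\lambda\ge0,\qquad \hat\lambda=\hat\lambda(\sigma).$$

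The main theorem of Minami (2020, Theorem 4.7 and Corollary 4.12) gives the following guarantee. Let $\theta^*$ be nondecreasing on each of $m$ pieces, and suppose that

- (a) the pieces have equal lengths;
- (b) the variation on each piece is at most $V/m$;
- (c) each piece lies below its chord on its left half and above it on its right half.

Then some $\lambda$ depending on $\theta^*$ satisfies
$$\frac1n\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le C\Big\{\Big(\frac{\sigma^2V\log(en/m)}n\Big)^{2/3}+\frac{\sigma^2m}n\log\frac{en}m\Big\}.\tag{1}$$
Minami expected the growth condition (c) to be necessary. The result does not cover the rule $\hat\lambda$, which is used in that paper's simulations.

### 1.1 Summary of theoretical results

Write
$$L_\lambda=\|\hat\theta_\lambda-\theta^*\|^2,\qquad R_\lambda=\mathbb EL_\lambda,\qquad R_{\rm or}=\mathbb E\min_{\lambda\ge0}L_\lambda .$$
The oracle in $R_{\rm or}$ sees both the signal and the noise. Our main results can be summarized as follows.

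**Claim 1.1.** *For all $n$ and all $\theta^*\in\mathbb R^n$,*
$$\mathbb EL_{\hat\lambda}\le R_{\rm or}+C\sigma\sqrt{R_{\rm or}}\le\Big(1+\frac{C'}{\sqrt{\log(en)}}\Big)R_{\rm or}.\tag{2}$$
*Under (a) and (b) alone,*
$$\frac1n\mathbb EL_{\hat\lambda}\le C\Big\{\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2m}n\log\frac{en}m\Big\}.\tag{3}$$

For $m\ge3$, the rate in (3), truncated at $\sigma^2$, is the minimax rate over $m$-piecewise monotone vectors with unknown partition (Minami, 2020, Proposition 3.2). We show that the remainder in (2) has optimal order, and we find exactly how far (a) can be relaxed. For arbitrary partitions, a polynomial-time model selection estimator attains (3).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 gives lower bounds, and Section 4 contains the main results. Section 5 treats model selection and Section 6 concludes. All proofs are in the appendices.

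### 1.3 Notation

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The norm $\|\cdot\|$ is Euclidean, and $\mathcal V(\theta)=\sum_i|\theta_i-\theta_{i+1}|$. A *tuning rule* is a measurable map $y\mapsto\tilde\lambda\ge0$.

A partition $\Pi=(A_1,\dots,A_m)$ consists of integer intervals $A_j=(t_{j-1},t_j]$, with cuts $0=t_0<\dots<t_m=n$ and lengths $n_j$. Put
$$\ell(\Pi)=\sum_j\log(en_j)\le\phi(m):=m\log\frac{en}m,\qquad H(\Pi)=\sum_j\frac1{n_j},\qquad \mathcal V_\Pi(\theta)=\sum_j\mathcal V(\theta_{A_j}).$$
Let $K_\Pi^\uparrow$ be the cone of vectors that are nondecreasing on every $A_j$, and let $\Theta(\Pi,V)=\{\theta\in K^\uparrow_\Pi:\mathcal V_\Pi(\theta)\le V\}$. Our rates are expressed through
$$\Psi_\Pi(V,H)=\sigma^{4/3}n^{1/3}V^{2/3}+\sigma^2\ell(\Pi)+\sigma^2\sqrt{nH}.$$

## 2 Related work

For isotonic regression, the rate $(\sigma^2V/n)^{2/3}$ and adaptation to piecewise constant signals are well understood (Zhang, 2002; Bellec, 2018). For nearly-isotonic regression, the bounds of Minami (2020) are the best we know of. Later work treats exponential families (Matsuda and Miyatake, 2021) and pointwise min-max formulas (Chatterjee and Ghoshal, 2026).

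The fused lasso uses the penalty $\mathcal V$ in place of $\mathcal V_-$. Its risk under theoretical choices of $\lambda$ was studied by Mammen and van de Geer (1997), Dalalyan et al. (2017), Ortelli and van de Geer (2018) and Guntuboyina et al. (2020). Sums of reciprocal segment lengths and the interpolation of jump signs come from this literature. Fan and Guan (2018) showed that short segments harm the fused lasso.

For data-driven tuning, the model for (2) is the theorem of Kneip (1994) on ordered *linear* smoothers; see also Bellec and Yang (2020). Tibshirani and Rosset (2019) study the optimism caused by minimizing SURE. The closest nonlinear results are the following two.

- Bellec and Zhang (2021) bound the cost of SURE selection among finitely many Lipschitz estimators. Their remainder grows with the number of candidates.
- Chaudhuri and Chatterjee (2023) show that a cross-validated trend filter, tuned over a grid, attains the known rates up to logarithmic factors.

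Inequality (2) covers the entire path, has leading constant one, and has no logarithm in its remainder. The last point matters because $R_{\rm or}$ can be as small as $\sigma^2\log(en)$. An additional remainder of that order would already rule out the second inequality in (2).

## 3 Lower bounds

### 3.1 Minimax lower bound for the cost of tuning

No tuning rule can make the remainder in (2) of smaller order, even for signals with two constant pieces.

**Proposition 3.1.** *For every sufficiently large $n$ and every tuning rule $\tilde\lambda$, there is a signal $\theta^*=(t,0,\dots,0)$ with $R_{\rm or}\le C\sigma^2\sqrt n$ and*
$$\mathbb EL_{\tilde\lambda}-R_{\rm or}\ge c\sigma^2n^{1/4}\ge c'\sigma\sqrt{R_{\rm or}}.$$

### 3.2 Lower bound for nearly-isotonic regression on a given partition

**Proposition 3.2.** *For every $\Pi$, every $V\ge0$ and every tuning rule $\tilde\lambda$,*
$$\sup_{\theta^*\in\Theta(\Pi,V)}\mathbb EL_{\tilde\lambda}\ge c\min\{n\sigma^2,\ \Psi_\Pi(V,H(\Pi))\}.$$

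A single piece of length one can thus force a risk of order $\sigma^2\sqrt n$. Some condition on the lengths is therefore needed for (3), as Minami (2020, Remark 4.6) conjectured.

## 4 Risk bounds for nearly-isotonic regression

### 4.1 Risk bounds for fixed tuning parameters

Given $\theta$ and $\Pi$, set $w_0=w_m=0$ and $w_j=1\{\theta_{t_j}>\theta_{t_j+1}\}$ for $0<j<m$. Define
$$H(\Pi,\theta)=\sum_{j=1}^m\frac{1\{w_{j-1}\ne w_j\}}{n_j}\le H(\Pi).$$

**Theorem 4.1.** *For all $\theta^*,\theta\in\mathbb R^n$, all $\Pi$ and all $\lambda>0$,*
$$R_\lambda\le\|\theta-\theta^*\|^2+2\lambda\mathcal V_\Pi(\theta)+2\lambda^2H(\Pi,\theta)+\frac{Cn\sigma^4}{\lambda^2}+C\sigma^2\ell(\Pi).\tag{4}$$
*Consequently,*
$$\inf_\lambda R_\lambda\le\|\theta-\theta^*\|^2+C\,\Psi_\Pi\big(\mathcal V_\Pi(\theta),H(\Pi,\theta)\big).\tag{5}$$
*The right side of (5) also bounds the risk of the projection of $y$ onto $\{\theta':\mathcal V_-(\theta')\le\mathcal V_-(\theta)\}$.*

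**Remark 4.2.** Let $\Pi$ consist of the $k$ constant pieces of $\theta$. The remainder in Minami's Theorems 4.1 and 4.7 is of order $\sigma^2(k+nM/k)\log(en/k)$. Here $M$, indexed as in the proofs there, is at least $H(\Pi,\theta)$. Since $\sqrt{nM}\le k+nM/k$, (5) implies those optimally tuned risk bounds. For $\theta=(t,0,\dots,0)$ with $t>0$, it reduces the remainder from $\sigma^2n\log n$ to $\sigma^2\sqrt n$.

### 4.2 Risk bounds for the $C_p$-tuned estimator

The following is our main theorem.

**Theorem 4.3.** *Let $\theta^*\in\mathbb R^n$ and $0<\varepsilon\le1$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C\sigma^2/\varepsilon$ such that*
$$L_{\hat\lambda(s)}\le(1+\varepsilon)\min_{\lambda\ge0}L_\lambda+\zeta\qquad\text{for all $s$ with }|s^2/\sigma^2-1|\le c\varepsilon.\tag{6}$$
*Moreover, (2) holds. Both (6) and the first inequality in (2) also hold for the fused lasso.*

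Because (6) is simultaneous in $s$, it applies to any variance estimate computed from the same data, on the event that the estimate has the stated accuracy.

The proof rests on two facts. First, each increment $\hat\theta_\lambda-\hat\theta_\mu$ with $\lambda\le\mu$ has an orthogonal projection as its Jacobian, which permits chaining along the path. Second, the total rank of these projections is controlled by the risk.

**Proposition 4.4.** *For nearly-isotonic regression and for the fused lasso, $\sigma^2\mathbb Ek_\lambda\le C_1R_\lambda$ for all $\theta^*$ and $\lambda$, with $C_1$ universal.*

For isotonic regression of a monotone signal, Meyer and Woodroofe (2000) proved an inequality in the opposite direction.

### 4.3 Application to piecewise monotone vectors

**Corollary 4.5.** *For every $\Pi$ and every $V\ge0$,*
$$\sup_{\theta^*\in\Theta(\Pi,V)}\frac1n\mathbb EL_{\hat\lambda}\asymp\min\Big\{\sigma^2,\ \Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2\ell(\Pi)}n+\sigma^2\sqrt{\frac{H(\Pi)}n}\Big\}.$$
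*No tuning rule has a smaller worst-case order, even if it knows $\Pi$ and $V$.*

Equal lengths give $H(\Pi)=m^2/n$, which proves (3). In general, (3) holds uniformly on $\Theta(\Pi,V)$ exactly when $\sigma^2\sqrt{H(\Pi)/n}$ is at most a constant times its right side.

Individual signals need less. If $\Pi$ consists of the maximal nondecreasing runs of $\theta^*$, then $H(\Pi,\theta^*)\le1/n_1+1/n_m$. By (2) and (5), the rate (3) then holds with $V=\mathcal V_\Pi(\theta^*)$ as soon as the first and last runs have length at least $n/m^2$.

## 5 Model selection based estimators

Minami (2020, Theorem 5.1) handled arbitrary lengths by selecting a partition together with a sieve of variation budgets, and asked whether the sieve can be dropped. It can. Let $\hat\theta_\Pi$ be the projection of $y$ onto $K^\uparrow_\Pi$, and let
$$\hat\Pi\in\operatorname*{argmin}_\Pi\big\{\|y-\hat\theta_\Pi\|^2+40\sigma^2\phi(|\Pi|)\big\}.$$

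**Theorem 5.1.** *For all $\theta^*\in\mathbb R^n$, all $\Pi$ and all $\theta\in K^\uparrow_\Pi$,*
$$\mathbb E\|\hat\theta_{\hat\Pi}-\theta^*\|^2\le3\|\theta-\theta^*\|^2+C\sum_j\sigma^{4/3}n_j^{1/3}\mathcal V(\theta_{A_j})^{2/3}+C\sigma^2\phi(|\Pi|).$$

By Hölder's inequality, this gives the rate (3) on every $\Theta(\Pi,V)$ with $|\Pi|=m$. It also removes the additive sieve resolution in Minami's bound. The estimator takes $O(n^3)$ operations: compute the isotonic fit on every interval, then run dynamic programming over the right endpoint and the number of pieces.

## 6 Discussion

With $C_p$ tuning, nearly-isotonic regression is asymptotically as good as the best point on its path, uniformly over all signals. Growth conditions are unnecessary for (3), while the piece lengths enter the worst-case risk as in Corollary 4.5.

The proof of Theorem 4.3 uses Gaussian noise and the fact that pieces merge but never split. We leave open the extension to other noise distributions and to graphs on which splitting occurs.

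## Appendix A. The solution path and its dual

By scaling, we take $\sigma=1$ in all proofs. Put $g_\lambda=\hat\theta_\lambda-\theta^*$, $Z_i=z_1+\dots+z_i$ and $(D\theta)_i=\theta_i-\theta_{i+1}$. Vectors $u\in\mathbb R^{n-1}$ are extended by $u_0=u_n=0$, so that $(D^\top u)_i=u_i-u_{i-1}$. An index $i$ is a *descent* of $\theta$ if $(D\theta)_i>0$, and an *ascent* if $(D\theta)_i<0$.

The penalty is $f(\theta)=\max_{u\in J^{n-1}}\langle u,D\theta\rangle$ with $J=[0,1]$. The fused lasso corresponds to $J=[-1,1]$, and this choice is also allowed in Lemmas A.1 and A.3 and in Sections C.2 and C.3. The solution is characterized by the existence of $u^\lambda$ with
$$z-g_\lambda=y-\hat\theta_\lambda=D^\top u^\lambda,\qquad u^\lambda\in(\lambda J)^{n-1},\qquad\langle u^\lambda,D\hat\theta_\lambda\rangle=\lambda f(\hat\theta_\lambda).\tag{7}$$
Thus $u^\lambda_i$ is the upper endpoint of $\lambda J$ at descents and the lower endpoint at ascents.

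Let $P_\lambda$ be the orthogonal projection that averages over the constant pieces of $\hat\theta_\lambda$. Let $p^\lambda$ equal $\max J$ at descents, $\min J$ at ascents and $0$ at the indices $0$ and $n$, with linear interpolation in between. Put $v_\lambda=D^\top p^\lambda$. The next lemma collects known facts (Friedman et al., 2007; Tibshirani et al., 2011).

**Lemma A.1.** *Let $0\le\lambda\le\mu$.*

1. *Every jump of $\hat\theta_\mu$ is a jump of $\hat\theta_\lambda$ with the same sign, and $\hat\theta_\lambda-\hat\theta_\mu=\int_\lambda^\mu v_t\,dt$.*
2. *$P_\lambda(y-\hat\theta_\lambda)=\lambda v_\lambda$ and $v_\mu=P_\mu v_\lambda$. Hence $\langle v_\lambda,v_\mu\rangle\ge0$ and $\|v_\mu\|\le\|v_\lambda\|\le2\sqrt n$.*
3. *If $\lambda\ge\|u^\mu\|_\infty$, then $\hat\theta_\lambda=\hat\theta_\mu$.*
4. *For fixed $\lambda$, the map $y\mapsto\hat\theta_\lambda$ is 1-Lipschitz. For almost every $y$, its Jacobian is $P_\lambda$ and $t\mapsto P_t$ is constant near $\lambda$.*

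*Proof.* The pair $(\hat\theta_\lambda-tv_\lambda,\ u^\lambda+tp^\lambda)$ satisfies (7) at $\lambda+t$, up to and including the first $t>0$ at which a jump vanishes. Restarting there, at most $n-1$ times, proves part 1.

Part 2 follows by summing over pieces. Under the assumption of part 3, $(\hat\theta_\mu,u^\mu)$ satisfies (7) at $\lambda$.

Proximal maps are 1-Lipschitz. On each of the finitely many sets of $y$ with a given pattern of jump signs, $\hat\theta_\lambda$ agrees with the affine map $P_\lambda y-\lambda v_\lambda$. This identifies the Jacobian almost everywhere. Finally, a merge at $\lambda$ requires $\bar y_A-\lambda s/|A|=\bar y_B-\lambda s'/|B|$ for adjacent intervals $A,B$ and some $s,s'\in\{0,\pm1,\pm2\}$. Such $y$ form a null set. ∎

Since $\|y-\hat\theta_\mu\|\le\|y\|$, the vectors $u^\mu$ are bounded. So the path is eventually constant, and for $J=[0,1]$ it ends at the isotonic regression. By part 2, the residual sum of squares is nondecreasing between merges. Therefore $\hat\lambda(s)$ exists and is either $0$ or a merge time.

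The following is a standard form of the proximal oracle inequality (compare Oymak and Hassibi, 2016; Minami, 2020).

**Lemma A.2.** *Let $\theta\in\mathbb R^n$, $u\in[0,\lambda]^{n-1}$ and $B=\lambda f(\theta)-\langle u,D\theta\rangle$. If $\hat\theta$ is either $\hat\theta_\lambda$ or the projection of $y$ onto $\{f\le f(\theta)\}$, then*
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\|z-D^\top u\|^2+2B.$$

*Proof.* In both cases $\langle y-\hat\theta,\hat\theta-\theta\rangle\ge\lambda f(\hat\theta)-\lambda f(\theta)\ge\langle D^\top u,\hat\theta-\theta\rangle-B$. Expanding gives
$$\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\langle z-D^\top u,\hat\theta-\theta\rangle-\|\hat\theta-\theta\|^2+2B.$$
Completing the square proves the claim. ∎

Define the taut string energy
$$T(r)=\min\{\|z-D^\top q\|^2:\|q\|_\infty\le r\}.$$
By (7), $L_\lambda\ge T(\lambda)\ge n\bar z^2$, so $R_\lambda\ge R_{\rm or}\ge1$. The next lemma is a discrete counterpart of an estimate of Lifshits and Setterqvist (2015).

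**Lemma A.3.** *$\mathbb ET(r)\asymp1+n/(1+r^2)$ for all $r\ge0$.*

*Proof.* If $\|q\|_\infty\le r$ and $A$ is an interval with $|A|\ge r^2$, Cauchy–Schwarz gives
$$\|(z-D^\top q)_A\|^2\ge\Big(|A|^{-1/2}\Big|\sum_{i\in A}z_i\Big|-2\Big)_+^2 .\tag{8}$$
Summing over disjoint intervals and using $\mathbb ET(r)\ge1$ proves the lower bound.

Since $T$ is nonincreasing and at most $\|z\|^2$, we may assume $1\le r\le\sqrt n$ for the upper bound. Extend $Z$ to a Brownian motion, and let $0=\tau_0<\tau_1<\cdots$ be the successive times at which it has moved by $r/4$. The gaps are independent copies of $r^2\tau/16$, where $\tau$ is the exit time from $[-1,1]$. We have $\mathbb E\tau^{-1}<\infty$ because $\mathbb P(\tau\le t)\le2e^{-1/(2t)}$.

Let $\nu$ be the first index with $\tau_\nu\ge n$. Wald's identity for the gaps truncated at $r^2/16$ gives $\mathbb E\nu\le C(1+n/r^2)$. The linear interpolant $G$ of $Z$ at the times $\tau_j$ satisfies $|G-Z|\le r/2$. By Wald's identity again, $\mathbb E\int_0^n(G')^2\le\mathbb E\nu\,\mathbb E\tau^{-1}$. Finally, $q_i=Z_i-G_i-\frac in(Z_n-G_n)$ is feasible, and $\|z-D^\top q\|^2\le2\int_0^n(G')^2+1$. ∎

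Let $z^\uparrow_\Pi$ and $z^\downarrow_\Pi$ be the projections of $z$ onto $K^\uparrow_\Pi$ and $-K^\uparrow_\Pi$. We omit $\Pi$ when it has one piece. Moreau's decomposition gives
$$z-z^\uparrow_\Pi=D^\top\alpha,\qquad z-z^\downarrow_\Pi=D^\top\beta,\qquad\beta\le0\le\alpha,\qquad\alpha=\beta=0\text{ at the cuts}.\tag{9}$$
Also, $\|z^\uparrow_\Pi\|$ is the minimum of $\|z-D^\top u\|$ over $u\ge0$ vanishing at the cuts. The monotone cone in $\mathbb R^d$ has statistical dimension $\sum_{i\le d}1/i$ (Amelunxen et al., 2014). Hence
$$\ell(\Pi)/2\le\mathbb E\|z^\uparrow_\Pi\|^2=\mathbb E\|z^\downarrow_\Pi\|^2\le\ell(\Pi).\tag{10}$$
In particular, nearly-isotonic regression has $L_\lambda\ge\|z^\uparrow\|^2$, so $R_{\rm or}\ge\frac12\log(en)$.

## Appendix B. Proofs in Section 3

### B.1 Proof of Proposition 3.1

We choose a spike height at which keeping the spike and removing it are about equally good.

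**Step 1: The height.** Let $\rho$ be the minimum of $\|z-D^\top u\|$ over all $u$ with $0\le u_i\le u_1$ for every $i$. Let $\lambda^\circ$ be the first coordinate of the minimizer. For $\theta^*=te_1$ with $t>0$, Lemma A.2 with $\theta=\theta^*$ gives $L_{\lambda^\circ}\le\rho^2$.

The vector (11) below, with $\Pi=(\{1\},\{2,\dots,n\})$, $\theta=e_1$ and $\lambda=n^{1/4}$, shows that $\mathbb E\rho^2\le C\sqrt n$. Thus $R_{\rm or}\le C\sqrt n$ for all these signals.

Conversely, $\lambda^\circ\le\rho+|z_1|$ and $\rho^2\ge T(\lambda^\circ)$. Hence
$$\rho\ge\min\{n^{1/4}-|z_1|,\ T(n^{1/4})^{1/2}\}.$$
Both $\rho$ and $T(r)^{1/2}$ are distances to convex sets, so they are 1-Lipschitz in $z$. Lemmas A.3 and E.1 give $x:=\mathbb E\rho\asymp n^{1/4}$ for large $n$.

**Step 2: Two good points on the path.** Take $\theta^*=xe_1$ and write $L(\theta)=\|\theta-xe_1\|^2$. Put
$$M=|z_1|+|\bar y|+\max_{j\ge2}\frac{|Z_j-Z_1|}{j-1}.$$
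Doob's inequality for reverse martingales gives $\mathbb EM\le C$. For suitable constants $K,c_1$ and large $n$, the following hold together on an event $\mathcal E$ of probability at least $1/2$:
$$|\rho-x|\le K,\qquad M\le K,\qquad\|z^\uparrow\|^2\le x,\qquad\min_{\|q\|_\infty\le2x}\sum_{i\ge2}(z-D^\top q)_i^2\ge c_1x^2 .$$
The first three follow from concentration and Markov's inequality. The last follows from (8) and the law of large numbers, applied to $\asymp x^2$ disjoint intervals of length $\lceil4x^2\rceil$.

On $\mathcal E$, every point of the path satisfies $L_\lambda\ge(x-K)^2$. There are three cases.

- If $1$ is a descent, then $u^\lambda_1=\lambda$, so $L_\lambda\ge\rho^2$.
- If there is no descent, then $\hat\theta_{\lambda,1}\le\bar y\le K$.
- If the first descent is $j\ge2$, then $\sum_{i=2}^j(z_i-\hat\theta_{\lambda,i})=\lambda-u^\lambda_1\ge0$, so $\hat\theta_{\lambda,1}\le M\le K$.

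Let $\theta'=\hat\theta_{\lambda^\circ}$. On $\mathcal E$ we have $L(\theta')\le(x+K)^2$ and $\lambda^\circ\le2x$. Therefore $(\theta_1'-x)^2\le(x+K)^2-c_1x^2$, which gives $\theta'_1\ge c_2x$ for large $n$.

Let $\theta''$ be the isotonic regression. Then $\theta_1''\le K$. Lemma A.2 with $\theta=0$, $u=\alpha$ and large $\lambda$ gives $L(\theta'')\le x^2+\|z^\uparrow\|^2\le x^2+x$.

**Step 3: Two hypotheses.** Let $L^\pm(\theta)=\|\theta-(x\pm A)e_1\|^2$ with $A=(6K+2)/c_2$. Define the nonnegative functions of the data
$$r^\pm=L^\pm(\hat\theta_{\tilde\lambda})-\min_\lambda L^\pm(\hat\theta_\lambda).$$
Compare with $\theta'$ in $r^+$ and with $\theta''$ in $r^-$. On $\mathcal E$, for large $n$,
$$\begin{aligned}r^++r^-&\ge2L(\hat\theta_{\tilde\lambda})-L(\theta')-L(\theta'')+2A(\theta_1'-\theta_1'')\\&\ge-(6K+1)x+2A(c_2x-K)\ \ge\ x .\end{aligned}$$
The likelihood ratios of $(x\pm A)e_1$ to $xe_1$ are $e^{\pm Az_1-A^2/2}$, which are at least $e^{-AK-A^2/2}$ on $\mathcal E$. Hence $\mathbb E_{(x+A)e_1}r^++\mathbb E_{(x-A)e_1}r^-\ge cx$, and one of the two signals satisfies the claim. ∎

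### B.2 Proof of Proposition 3.2

Let $S$ be the supremum in the statement. We treat the three terms of $\Psi_\Pi$ separately.

**The variation term.** Let $d=\lfloor\min(n,n^{1/3}V^{2/3})\rfloor$. If $d=0$, the next term covers this one. Otherwise, split $\{1,\dots,n\}$ into $d$ intervals with lengths in $[n/(2d),2n/d]$. For $b\in\{0,1\}^d$, give the $j$th interval the value $(j-1+b_j)\sqrt{d/n}$. These vectors are nondecreasing with variation at most $V$. Flipping one bit moves the vector by a squared distance in $[1/2,2]$, so Assouad's lemma gives $S\ge cd$.

**The logarithmic term.** Let $\theta^*$ be constant on the pieces of $\Pi$, with jumps of absolute size $K$. For each $\lambda$, either $L_\lambda\ge K^2/2$, or $\hat\theta_\lambda$ has a jump of the correct sign at every interior cut. In the second case $u^\lambda_{t_j}=\lambda w_j$ for all $j$.

With all jumps upward, this gives $\min_\lambda L_\lambda\ge\min(K^2/2,\|z^\uparrow_\Pi\|^2)$. Letting $K\to\infty$ and using (10) yields $S\ge\ell(\Pi)/2\ge m/2$.

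**The length term.** For $m=1$ this term equals $1$, so assume $m\ge2$ and write $H=H(\Pi)$. Each piece has $w_{j-1}\ne w_j$ for at least one of the two alternating patterns of jump signs. Hence one pattern has $H(\Pi,\theta^*)\ge H/2$, and we use that pattern.

Put $\lambda_1=(n/H)^{1/4}\ge1$ and $Q=(nH)^{1/4}$, and take $K=Q$. Let $P_\Pi$ average over the pieces of $\Pi$. For $\lambda\ge\lambda_1$, the dichotomy above and $\|g_\lambda\|\ge\|P_\Pi g_\lambda\|$ give $\|g_\lambda\|\ge Q/\sqrt2-\|P_\Pi z\|$. For $\lambda\le\lambda_1$ we have $L_\lambda\ge T(\lambda_1)$, and $\mathbb ET(\lambda_1)\ge cQ^2$. Therefore
$$cQ\le\min_\lambda\|g_\lambda\|+\|P_\Pi z\|+\big|\sqrt{T(\lambda_1)}-\sqrt{\mathbb ET(\lambda_1)}\big| .$$
Taking $L^2$ norms and using Lemma E.1 gives $cQ\le\sqrt S+\sqrt m+2\le C\sqrt S$. ∎

## Appendix C. Proofs in Section 4

### C.1 Fixed tuning parameters (Proof of Theorem 4.1)

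Write $V=\mathcal V_\Pi(\theta)$ and $H=H(\Pi,\theta)$. Let $p$ interpolate the values $p_{t_j}=w_j$ linearly, so that $\|D^\top p\|^2=H$. Let $q$ attain $T(\lambda/2)$, and take $\alpha,\beta$ from (9). Define
$$u_i=\operatorname{median}\{\lambda p_i+\beta_i,\ \lambda/2+q_i,\ \lambda p_i+\alpha_i\},\qquad0\le i\le n.\tag{11}$$
Then $u_i$ lies between $\lambda p_i$ and $\lambda/2+q_i$, so $u_i\in[0,\lambda]$. Also $u_{t_j}=\lambda w_j$. The cuts therefore contribute nothing to $B$ in Lemma A.2, and $B\le\lambda V$.

The median commutes with translations and is 1-Lipschitz for the maximum norm. So each increment of $u-Z$ is bounded in absolute value by the largest absolute increment of the three sequences in (11) after subtracting $Z$. This gives
$$\|z-D^\top u\|^2\le T(\lambda/2)+2\lambda^2H+2\|z^\uparrow_\Pi\|^2+2\|z^\downarrow_\Pi\|^2 .$$
Lemmas A.2 and A.3 and (10) now prove (4), for both the penalized and the constrained estimator.

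For (5), take $\lambda=\min\{(n/V)^{1/3},(n/H)^{1/4},\sqrt n\}$, with $n/0=\infty$. ∎

### C.2 Degrees of freedom (Proof of Proposition 4.4)

We drop the index $\lambda$. Put $\bar u=\mathbb Eu$ and $e=\hat\theta-\mathbb E\hat\theta$, so that $\mathbb E\|e\|^2\le R$. Let $d_i$ be the distance from $\bar u_i$ to the nearer endpoint of $\lambda J$.

**Step 1: A weighted variation bound.** Stein's identity gives $\mathbb Ek=\mathbb E\langle z,e\rangle$. By (7), $z-e=D^\top(u-\bar u)$, and this vector has mean zero. Hence
$$\mathbb Ek\ge\mathbb E\langle z-e,e\rangle=\mathbb E\big[\lambda f(\hat\theta)-\langle\bar u,D\hat\theta\rangle\big]\ge\sum_id_i\,\mathbb E|(D\hat\theta)_i|.\tag{12}$$

**Step 2: Small local risk forces large weights.** Let $c_0=1/(16\pi)$. Starting from the left, repeatedly take the longest interval $A$ with $\mathbb E\|g_A\|^2\le c_0$, or a singleton if there is none. Any two consecutive intervals together carry risk greater than $c_0$. Since $R\ge1$, there are at most $CR$ intervals.

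Let $A=(s,t]$ be one of them and let $s<i<t$. Choose $j\in\{s,t\}$ with $|i-j|\ge|A|/2$. Both $u_i$ and $u_j$ lie in $\lambda J$, so
$$u_i-\min(\lambda J)\ge(u_i-u_j)_+\ge(Z_i-Z_j)_+-\sum_{l\in A}|g_l| .$$
The right side has expectation at least $\sqrt{|A|/(4\pi)}-\sqrt{c_0|A|}=\sqrt{c_0|A|}$. The same argument applies to $\max(\lambda J)-u_i\ge(u_j-u_i)_+$. Thus $d_i\ge\sqrt{c_0|A|}$.

**Step 3: Decomposing the noise.** Apply Lemma A.3 on each interval $A$ with radius $\sqrt{c_0|A|}/4$. This yields $z=h+D^\top q$, where $q$ vanishes at the cuts, $|q_i|\le d_i/4$ and $\mathbb E\|h\|^2\le CR$. Since $\mathbb E|(De)_i|\le2\mathbb E|(D\hat\theta)_i|$, (12) gives
$$\mathbb Ek=\mathbb E\langle h,e\rangle+\mathbb E\langle q,De\rangle\le CR+\tfrac12\mathbb Ek .$$
Rearranging proves the proposition. ∎

### C.3 The tuned estimator (Proof of Theorem 4.3)

For a Lipschitz map $W:\mathbb R^n\to\mathbb R^n$, write $\delta(W)=\langle z,W(z)\rangle-\operatorname{div}W(z)$. Put $\Delta_\lambda=\delta(g_\lambda)=\langle z,g_\lambda\rangle-k_\lambda$. Then
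$$\|y-\hat\theta_\lambda\|^2+2s^2k_\lambda-\|z\|^2=L_\lambda-2\Delta_\lambda+2(s^2-1)k_\lambda .\tag{13}$$
We need to control the last two terms uniformly in $\lambda$. We start with a moment bound, in which the argument for $\operatorname{Var}\kappa$ follows Bellec and Zhang (2021).

**Lemma C.1.** *Let $W$ be Lipschitz, and suppose that its Jacobian $P=P(z)$ is almost everywhere an orthogonal projection, of rank $\kappa$. If $\mathbb E(\|W\|^2+\kappa+\|Pz\|^2)\le\omega$, then $\mathbb E\delta(W)^4\le C(\omega^2+\omega)$.*

*Proof.* The gradients of $\|W\|^2$ and $\langle z,W\rangle$ are $2PW$ and $W+Pz$. By Lemma E.1, both variables have variance at most $4\omega$. By Lemma E.2 with $p=2$, $\mathbb E\delta(W)^2\le C\omega$. Thus $\kappa=\langle z,W\rangle-\delta(W)$ has variance at most $C\omega$, and $\mathbb E(\|W\|^4+\kappa^2)\le C(\omega^2+\omega)$. Since $\|P\|_F^4=\kappa^2$, Lemma E.2 with $p=4$ finishes the proof. ∎

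With $C_1$ from Proposition 4.4, define
$$F_\lambda=|\Delta_\lambda|+\big(\sqrt{L_\lambda}-\sqrt{R_\lambda}\big)^2+(k_\lambda-2C_1R_\lambda)_+ .$$
Steps 1–3 prove that, for every $N\ge1$,
$$\big\|\sup\{F_\lambda:N/2<R_\lambda\le N\}\big\|_{L^4}\le C\sqrt N,\tag{14}$$
where an empty supremum is zero. By monotone convergence, we may restrict $\lambda$ to an interval $[a,b]$ with $R_a,R_b\le N$.

**Step 1: Controlling the path.** Let
$$X=\sqrt N+\|g_a\|+\|g_b\|+\sqrt{T(a/4)}+n^{-1/2}\max_i|Z_i| .$$
Since $\mathbb ET(a)\le R_a\le N$, Lemma A.3 gives $n/(1+a^2)\le CN$ and $\mathbb ET(a/4)\le CN$. Each random term of $X$ is therefore 1-Lipschitz with second moment at most $CN$. Hence $\|X\|_{L^p}\le C_p\sqrt N$ for every fixed $p$.

Let $q$ attain $T(a/4)$ and put $h=z-D^\top q$. On a constant piece $(i,j]$ of $\hat\theta_a$, the number $|u^a_j-u^a_i|$ is either zero or at least $a$, while $|q_j-q_i|\le a/2$. So the sum of $h-g_a=D^\top(u^a-q)$ over that piece has absolute value at least $|u^a_j-u^a_i|/2$. Cauchy–Schwarz and Lemma A.1(2) give
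$$a\|v_a\|\le2\|h-g_a\|\le2X,\qquad\|P_az\|\le\|g_a\|+a\|v_a\|\le3X.\tag{15}$$

It follows that $\sqrt n\|v_a\|\le CX^2$. For $a\ge1$, use (15) and $\sqrt n\le Ca\sqrt N$. For $a<1$, use $n\le CN$ and $\|v_a\|\le2\sqrt n$.

By (7), $\|u^b\|_\infty\le\sqrt nX$. So, by Lemma A.1(3), the path is constant on $[a,b]\cap[\sqrt nX,\infty)$. On the rest of $[a,b]$ its speed is at most $\|v_a\|$, and the function $\psi(\lambda)=\lambda/(\lambda+\sqrt n)$ has derivative at least $n^{-1/2}(1+X)^{-2}$. Therefore
$$\|g_\lambda-g_\mu\|\le CX^4\big(\psi(\mu)-\psi(\lambda)\big),\qquad a\le\lambda\le\mu\le b.\tag{16}$$
As $0\le\psi\le1$, a grid whose size depends only on $N$ will suffice.

**Step 2: Chaining.** We use bisection of a superadditive function, in the manner of Móricz (1976). For $I=[\lambda,\mu]\subset[a,b]$, set
$$W_I=g_\lambda-g_\mu,\qquad P_I=P_\lambda-P_\mu,\qquad\kappa_I=k_\lambda-k_\mu,\qquad\Delta_I=\Delta_\lambda-\Delta_\mu .$$
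By Lemma A.1, $P_I$ is an orthogonal projection of rank $\kappa_I$ and is almost everywhere the Jacobian of $W_I$. Define
$$\omega(I)=\mathbb E\big(\|W_I\|^2+\kappa_I+\|P_Iz\|^2\big)+N\big(\psi(\mu)-\psi(\lambda)\big).$$
This function has three properties.

- It is superadditive over adjacent intervals. The first term is superadditive because $\langle v_s,v_t\rangle\ge0$, and the others are additive.
- It is continuous in the endpoints, by Lemma A.1 and dominated convergence.
- It satisfies $\omega([a,b])\le CN$, by Proposition 4.4 and (15).

Any interval can thus be split at a deterministic point into two intervals, each with at most half its value of $\omega$. Repeating this gives nested partitions $\mathcal I_l$ of $[a,b]$ into $2^l$ intervals with $\omega(I)\le CN2^{-l}$. We stop at $l_*=\lceil2\log_2N\rceil$.

Put $M_l=\max_{I\in\mathcal I_l}|\Delta_I|$. Summing Lemma C.1 over $\mathcal I_l$ gives $\mathbb EM_l^4\le C(N^22^{-l}+N)$. Hence
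$$\sum_{l=0}^{l_*}\|M_l\|_{L^4}\le C\sqrt N+CN^{1/4}(1+l_*)\le C\sqrt N .$$
The same lemma gives $\|\Delta_a\|_{L^4}\le C\sqrt N$. At every endpoint $\lambda$ of the final partition, $|\Delta_\lambda|\le|\Delta_a|+\sum_lM_l$.

Now let $t\in I=[\lambda,\mu]\in\mathcal I_{l_*}$. The increment of $\psi$ on $I$ is at most $C/N^2$, so (16) gives
$$\|g_\lambda-g_t\|\le\eta:=CX^4/N^2.$$
The vector $g_\lambda-g_t$ lies in the range of $P_a$, so $|\langle z,g_\lambda-g_t\rangle|\le3X\eta$. Moreover,
$$0\le k_\lambda-k_t\le\kappa_I=\langle z,W_I\rangle-\Delta_I\le3X\eta+M_{l_*}.$$
Thus $|\Delta_\lambda-\Delta_t|\le M_{l_*}+6X\eta$. Since $\|X\eta\|_{L^4}\le C\sqrt N$, we obtain
$$\Big\|\sup_{\lambda\in[a,b]}|\Delta_\lambda|\Big\|_{L^4}\le C\sqrt N.$$

**Step 3: The other two terms of $F_\lambda$.** The final partition has at most $2N^2+1$ endpoints. By Lemma E.1 and a union bound, the maximum of $|\sqrt{L_\lambda}-\sqrt{R_\lambda}|$ over them has $L^8$ norm at most $C\sqrt{\log(eN)}$. Within a final interval, $\sqrt{L_\lambda}$ moves by at most $\eta$ and $\sqrt{R_\lambda}$ by at most $\|\eta\|_{L^2}$. Also $\|\eta\|_{L^8}\le C$. So the supremum of the second term has $L^4$ norm at most $C\log(eN)\le C\sqrt N$.

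For $\lambda\ge a$ with $R_\lambda>N/2$, the third term is at most $|k_a-\mathbb Ek_a|$. We have
$$k_a-\mathbb Ek_a=\langle z,g_a\rangle-\mathbb E\langle z,g_a\rangle-\Delta_a.$$
The gradient of $\langle z,g_a\rangle$ is $g_a+P_az$, of norm at most $4X$. Lemma E.1 gives $\|k_a-\mathbb Ek_a\|_{L^4}\le C\sqrt N$. This proves (14).

**Step 4: Peeling.** Let $\gamma=\varepsilon/30$ and $\zeta_0=\sup_\lambda(F_\lambda-\gamma R_\lambda)_+$. Since $R_\lambda\ge1$, the sets in (14) with $N=2^j$, $j\ge0$, cover all $\lambda$. For $Y\ge0$ we have $\mathbb E(Y-t)_+\le\min\{\mathbb EY,\ \mathbb EY^4/t^3\}$. Therefore
$$\mathbb E\zeta_0\le C\sum_{j\ge0}\min\{2^{j/2},\ \gamma^{-3}2^{-j}\}\le C/\gamma .$$

Combining $F_\lambda\le\gamma R_\lambda+\zeta_0$ with $R_\lambda\le2L_\lambda+2F_\lambda$ gives, for all $\lambda$,
$$F_\lambda\le4\gamma L_\lambda+2\zeta_0,\qquad k_\lambda\le2C_1R_\lambda+F_\lambda\le C_2(L_\lambda+\zeta_0).$$
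If $|s^2-1|\le\gamma/C_2$, then (13) differs from $L_\lambda$ by at most $10\gamma L_\lambda+5\zeta_0$. Since $\hat\lambda(s)$ minimizes (13),
$$(1-\varepsilon/3)L_{\hat\lambda(s)}\le(1+\varepsilon/3)\min_\lambda L_\lambda+10\zeta_0 .$$
This implies (6) with $\zeta=15\zeta_0$.

Taking expectations with $\varepsilon=R_{\rm or}^{-1/2}\le1$ gives the first inequality in (2). The second follows from $R_{\rm or}\ge\frac12\log(en)$. ∎

### C.4 Proof of Corollary 4.5

By (2), $\mathbb EL_{\hat\lambda}\le C\inf_\lambda R_\lambda$. The upper bound follows from $R_0=n$ and from (5) with $\theta=\theta^*$. The lower bound is Proposition 3.2. ∎

## Appendix D. Proofs in Section 5

We prove Theorem 5.1 by combining the union bound of Birgé and Massart (2001) with a one-sided version of (11).

**Step 1: A bound for all partitions.** If $|\Pi'|=d$, then (10) and Lemma E.1 give
$$\mathbb P\big(\|z^\uparrow_{\Pi'}\|^2>10\phi(d)+4t\big)\le e^{-2\phi(d)-t}.$$
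There are at most $e^{\phi(d)}$ such partitions, and $\sum_de^{-\phi(d)}\le1$. Hence
$$\zeta=\max_{\Pi'}\big(\|z^\uparrow_{\Pi'}\|^2-10\phi(|\Pi'|)\big)_+$$
satisfies $\mathbb E\zeta\le4$.

**Step 2: A dual vector.** Put $m=|\Pi|$, $\hat m=|\hat\Pi|$, $V_j=\mathcal V(\theta_{A_j})$ and $S=\sum_jn_j^{1/3}V_j^{2/3}$. Let $\lambda_j=(n_j/V_j)^{1/3}$, or $\lambda_j=\sqrt{n_j}$ if $V_j=0$. Apply Lemma A.3 on each $A_j$ with radius $\lambda_j/2$. This gives $z=h+D^\top q$, with $q$ vanishing at the cuts of $\Pi$ and $\mathbb E\|h\|^2\le C(m+S)$.

Let $\Pi'$ be the common refinement of $\Pi$ and $\hat\Pi$, so that $\phi(|\Pi'|)\le\phi(m)+\phi(\hat m)$. With $\alpha$ from (9) for $\Pi'$, define
$$u_i=\min\{\alpha_i,\ \lambda_j/2+q_i\},\qquad t_{j-1}\le i\le t_j .$$
Then $0\le u_i\le\lambda_j$, and $u$ vanishes at the cuts of $\Pi'$. The increment argument of Section C.1 gives
$$G^2:=\|z-D^\top u\|^2\le\|h\|^2+\|z^\uparrow_{\Pi'}\|^2\le\|h\|^2+10\phi(m)+10\phi(\hat m)+\zeta .$$
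Also $\langle u,D\hat\theta_{\hat\Pi}\rangle\le0$ and $-\langle u,D\theta\rangle\le\sum_j\lambda_jV_j=S$.

**Step 3: Conclusion.** Write $L=\|\hat\theta_{\hat\Pi}-\theta^*\|^2$ and $b=\|\theta-\theta^*\|$. The definition of $\hat\Pi$ and Step 2 give
$$\begin{aligned}L&\le b^2+2\langle z,\hat\theta_{\hat\Pi}-\theta\rangle+40\phi(m)-40\phi(\hat m)\\&\le b^2+2G(\sqrt L+b)+2S+40\phi(m)-40\phi(\hat m).\end{aligned}$$
Now use $2G(\sqrt L+b)\le L/2+b^2/2+4G^2$. The terms in $\phi(\hat m)$ cancel, leaving
$$L\le3b^2+8\|h\|^2+4S+160\phi(m)+8\zeta .$$
Taking expectations completes the proof. ∎

## Appendix E. Auxiliary lemmas

We use the following published results for $z\sim N(0,I_n)$. Their constants do not depend on $n$.

**Lemma E.1** (Pisier, 1986; Boucheron et al., 2013). *If $F$ is locally Lipschitz with polynomially bounded gradient, then*
$$\operatorname{Var}F\le\mathbb E\|\nabla F\|^2,\qquad\mathbb E(F-\mathbb EF)^4\le C\,\mathbb E\|\nabla F\|^4.$$
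*If $F\ge0$ is 1-Lipschitz, then $\mathbb P(\pm(F-\mathbb EF)>t)\le e^{-t^2/2}$ for $t>0$, and $0\le\|F\|_{L^2}-\mathbb EF\le1$.*

**Lemma E.2** (Stein's identity and Meyer's inequality; Nualart, 2006, Sections 1.3 and 1.5). *If $W:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\mathbb E\delta(W)=0$. For $1<p<\infty$,*
$$\mathbb E|\delta(W)|^p\le C_p\,\mathbb E\big(\|W\|^p+\|\nabla W\|_F^p\big),$$
*where $\|\cdot\|_F$ is the Frobenius norm.*
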